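# Limits to the accuracy of bilinear form tests under reformulation of the null

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the size of the bilinear form test can be improved by rewriting the null hypothesis in a smooth equivalent form that does not depend on the sample size $n$. We consider smooth parametric extremum problems with i.i.d. data, all moments and Cramér's condition, and measure the size error pointwise on the null. For any one significance level, some formulation makes the error smaller than every power of $1/n$. When a certain invariant $b$ is nowhere zero, this is possible at two levels if and only if $b>0$, and at three levels the error is never $o(1/n)$. We obtain the sharp constant in the lower bound. For maximum likelihood, $b$ is the Bartlett coefficient.

## 1. Introduction

Crudu and Osorio (2020) extended the gradient statistic of Terrell (2002) to extremum estimation. Like the Wald statistic (Gregory and Veall, 1985; Lafontaine and White, 1986), their bilinear form ($BF$) statistic depends on how the null hypothesis is written. In their simulations this dependence is mild, and the 5% test usually has better size than the test based on the invariant distance statistic. Gárate et al. (2026) give sufficient conditions for invariance and suggest a study by asymptotic expansions. We ask how accurate the $BF$ test can be when the null is written in the best possible way, with no correction factor and with the usual chi-square critical values.

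Under the regularity conditions of Section 2, the answer depends on how many significance levels one wants to get right. At one level, a single formulation gives a size error smaller than every power of $1/n$, for every value of the nuisance parameters. Beyond that, the answer is governed by a coefficient $b$ that no reformulation can change. If $b>0$ throughout the null, the same accuracy is available at any two levels. If $b<0$, an error of order $1/n$ remains at one of any two levels. In both cases such an error remains at one of any three levels. We also find the smallest possible $1/n$ error over any set of levels. For a single restriction in a likelihood model with $b\neq0$, some formulation has a smaller Kolmogorov error than the likelihood ratio, but none halves it.

The closest earlier results concern the $1/n$ term alone. Phillips and Park (1988) expand the distribution of the Wald statistic and use the expansion to find transformations of the restrictions that accelerate convergence. The idea of choosing the formulation is theirs. For one restriction in a normal linear regression, Hansen (2006) finds that the Wald and distance statistics share the leading coefficient of that term. Proposition 1(i) extends his observation to general extremum problems and to every order. Vargas et al. (2013) compute the $1/n$ term for the gradient statistic and remove it by a Bartlett-type correction (Cordeiro and Ferrari, 1991), which depends explicitly on $n$. As far as we know, accuracy to all orders from a fixed formulation, the count of attainable levels and the sharp bound are new, for the Wald test as well as for $BF$.

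Section 2 states the results, Section 3 gives an example for each sign of $b$, and Section 4 concludes. The proofs are in the appendices.

## 2. Reformulations of the bilinear form test

Let $\mathcal B\subset\mathbb R^p$ be open and consider the null hypothesis $\beta_0\in\mathcal H$. A *formulation* of the null is a smooth ($C^\infty$) map $g:\mathcal B\to\mathbb R^q$ whose zero set is $\mathcal H$ and whose Jacobian $G$ has rank $q$ on $\mathcal H$. It depends neither on the data nor on $n$. We fix one formulation $g_0$, with Jacobian $G_0$, as a reference.

Let $\hat\beta$ and $\tilde\beta$ maximize an objective function $Q_n$ over $\mathcal B$ and over $\mathcal H$. Write $O(n^{-\infty})$ for a quantity that is $O(n^{-k})$ for every $k$. We assume the following at each $\beta_0\in\mathcal H$.

**A1.** The data $w_i$ are i.i.d., with a law determined by $\beta_0$. The objective is $Q_n(\beta)=Q(\beta,f_n(\beta))$, where $f_n(\beta)=n^{-1}\sum_i f(w_i,\beta)$ and $f$ is smooth in $\beta$. The symmetric matrices $\hat A$ and $\hat B$ are fixed functions of $\hat\beta$, $\tilde\beta$ and the values at these points of $f_n$ and its first two derivatives. These functions and $Q$ are smooth near the probability limits of their arguments.

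**A2.** The function $f(w,\cdot)$ and each of its derivatives are bounded near $\beta_0$ by random variables with all moments finite. For each $K$, the vector of derivatives of orders $0,\dots,K$ at $\beta_0$ satisfies Cramér's condition in the affine hull of its support, and its moments are smooth functions of $\beta_0\in\mathcal H$.

**A3.** The function $Q(\beta,Ef(w,\beta))$ has zero gradient and negative definite Hessian $A$ at $\beta_0$. The asymptotic variance $B$ of $\sqrt n\,\partial Q_n(\beta_0)/\partial\beta$ is positive definite, and $\hat A,\hat B$ are consistent for $A,B$. For each $\varepsilon>0$, $\Pr(|\hat\beta-\beta_0|+|\tilde\beta-\beta_0|>\varepsilon)=O(n^{-\infty})$.

Maximum likelihood, nonlinear least squares and continuously updated GMM have objectives of this form. Define $\tilde\lambda$ by $\partial Q_n(\tilde\beta)/\partial\beta=G^\top\tilde\lambda$, and put $\hat S=G(-\hat A)^{-1}G^\top$ and $\hat\Omega=G\hat A^{-1}\hat B\hat A^{-1}G^\top$, with $G$ evaluated at $\tilde\beta$. The feasible version of the statistic $BF_1$ of Crudu and Osorio (2020) is

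$$
BF(g)=n\,\tilde\lambda^\top\hat S\hat\Omega^{-1}g(\hat\beta).\tag{1}
$$

When $B=-A$ we may take $\hat B=-\hat A$. Then (1) is their $BF_4=n\tilde\lambda^\top g(\hat\beta)$, and it can be compared with the distance statistic $D=2n\{Q_n(\hat\beta)-Q_n(\tilde\beta)\}$.

Let $F$ be the $\chi^2_q$ distribution function and $\rho(x)=xF'(x)$. The *size error* at $\beta_0$ for the critical value $x>0$ is

$$
e_n(g,x)=\Pr\{BF(g)>x\}-\{1-F(x)\}.
$$

Expansions of the form (2) below are classical (Chandra and Ghosh, 1979). The first proposition describes which parts of the expansion a reformulation can change.

**Proposition 1.** *Under A1–A3, for each formulation $g$ there are polynomials $R_j$ of degree at most $3j-1$, with coefficients smooth in $\beta_0\in\mathcal H$, such that for every $k$, uniformly in $x>0$,*

$$
e_n(g,x)=\rho(x)\sum_{j=1}^k n^{-j}R_j(x)+O(n^{-k-1}).\tag{2}
$$

*(i) The numbers $R_j(0)$ do not depend on $g$. If $\hat B=-\hat A$, they equal the corresponding numbers for $D$.*

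*(ii) Writing $R_1(x)=b+cx+dx^2$, we have $d\ge0$.*

*(iii) For any smooth real functions $c$ and $\tau$ on $\mathcal H$, some formulation has $R_1(x)=b+cx+\tau^2x^2$ throughout $\mathcal H$.*

*Proof.* See Appendix A.

**Remark 1.** Suppose that $Q_n$ is the average log-likelihood of a regular model and $\hat B=-\hat A$. Then $D$ is the likelihood ratio statistic, whose polynomial $R_1$ is constant (Lawley, 1956; Bickel and Ghosh, 1990). Hence $1+b/n$ is its Bartlett factor. Taking $c=\tau=0$ in (iii) shows that, for any objective satisfying A1–A3, some formulation gives $BF$ a constant $R_1$ as well.

The next proposition is the main result.

**Proposition 2.** *Assume A1–A3 and let $x_1,x_2,x_3$ be distinct positive critical values.*

*(i) There is a formulation $g$ with $e_n(g,x_1)=O(n^{-\infty})$ at every $\beta_0\in\mathcal H$.*

*(ii) If $b>0$ throughout $\mathcal H$, there is a formulation $g$ with $e_n(g,x_i)=O(n^{-\infty})$ for $i=1,2$, at every $\beta_0\in\mathcal H$.*

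*(iii) At a point where $b<0$, no formulation has $e_n(g,x_i)=o(n^{-1})$ for both $i=1,2$. At a point where $b\ne0$, no formulation has $e_n(g,x_i)=o(n^{-1})$ for all of $i=1,2,3$.*

*Proof.* See Appendix B.

**Remark 2.** On the boundary of the rejection region, $\hat\beta$ lies at a standardized distance of about $\sqrt{x/n}$ from $\mathcal H$. For a given $x$ this distance reveals $n$, so a fixed $g$ can imitate a series of corrections to the critical value, such as that of Welch (1947). Even powers of the distance give one free coefficient at each order in $1/n$. Odd powers give a second one, through their interaction with the skewness of the statistic. When $b>0$, matching two levels at order $1/n$ forces this skewness to be nonzero, and the second coefficient is then available at every later order.

The lower bound has an exact form.

**Proposition 3.** *Assume A1–A3. For each $\beta_0\in\mathcal H$ and nonempty $\mathcal X\subset(0,\infty)$,*

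$$
\inf_g\lim_{n\to\infty} n\sup_{x\in\mathcal X}|e_n(g,x)|
=\inf_{c\in\mathbb R,\ d\ge0}\ \sup_{x\in\mathcal X}\rho(x)\,|b+cx+dx^2|.\tag{3}
$$

*For a three-point set $\mathcal X=\{x_1,x_2,x_3\}$, this value is at least*

$$
|b|\Big\{\sum_{i=1}^3\frac1{\rho(x_i)}\prod_{j\ne i}\frac{x_j}{|x_j-x_i|}\Big\}^{-1},\tag{4}
$$

*with equality if $b>0$. For $q=1$ and $\mathcal X=(0,\infty)$, it equals $|b|\max\rho$ times a constant which, to two decimals, is $0.51$ if $b>0$ and $0.65$ if $b<0$.*

*Proof.* See Appendix C.

In the setting of Remark 1, $|b|\max\rho/n$ is the leading term of the Kolmogorov error of the likelihood ratio. This gives the comparison stated in the introduction.

**Remark 3.** When $\hat B=-\hat A$, one may also use $BF_7=n\{\partial Q_n(\tilde\beta)/\partial\beta\}^\top(\hat\beta-\tilde\beta)$, which depends on the parametrization instead of on $g$. Appendix A shows that (2) and Proposition 1(i)–(ii) hold for it in every smooth parametrization, with the same $b$. All the lower bounds therefore apply to it.

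Finally, let $W(g)=n\,g(\hat\beta)^\top\{G(\hat\beta)\hat VG(\hat\beta)^\top\}^{-1}g(\hat\beta)$ be the Wald statistic, where $\hat V=\hat A^{-1}\hat B\hat A^{-1}$.

**Proposition 4.** *Assume A1–A3 and let $\hat A$ be the Hessian of $Q_n$ at $\hat\beta$. Then Propositions 1–3 hold with $W(g)$ in place of $BF(g)$, with the same numbers $R_j(0)$.*

*Proof.* See Appendix D.

## 3. Examples

Both examples use the average log-likelihood and $\hat B=-\hat A$.

### 3.1. A normal mean

Let $w_i\sim\mathsf N(\theta,\sigma^2)$, with $\beta=(\theta,\sigma)$ and $g_0=\theta$. Here $R_1(x)=(3-x)/2$ (Vargas et al., 2013), so $b=3/2$. Consider the equivalent hypothesis

$$
g(\theta,\sigma)=\theta\exp(a_1\theta/\sigma+a_2\theta^2/\sigma^2)=0.
$$

The signed root $Z$ of $BF(g_0)$ is symmetric. The signed root of $BF(g)$ equals $z$ when

$$
Z=z-\frac{a_1z^2}{2\sqrt n}+\Big(\frac{3a_1^2}8-\frac{a_2}2\Big)\frac{z^3}n+O(n^{-3/2}).
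$$

Substituting $z=\pm\sqrt x$ gives

$$
R_1(x)=\tfrac32+\big(a_2-\tfrac12-\tfrac34a_1^2\big)x+\tfrac14a_1^2x^2 .
$$

This vanishes at the 5% and 1% critical values for $a_1\approx0.485$ and $a_2\approx0.060$. These are the first two terms of a formulation as in Proposition 2(ii). Table 1 shows their effect.

**Table 1.** Null rejection probabilities for $n=20$, obtained from Student's distribution.

| Nominal level | $D$ | $BF(g_0)$ | $BF(g)$ |
|---|---|---|---|
| 0.050 | 0.059 | 0.047 | 0.050 |
| 0.010 | 0.013 | 0.006 | 0.011 |

### 3.2. The Gregory–Veall restriction

Let $w_i\sim\mathsf N_2(\beta,I)$ and let $\mathcal H$ be the hyperbola $\beta_1\beta_2=1$. Then $D=n\operatorname{dist}(\bar w,\mathcal H)^2$. Parametrize $\mathcal H$ near $\beta_0=\gamma(0)$ by arc length, and let $\kappa\ne0$ be its curvature there, so that $|\gamma(t)-\beta_0|^2=t^2-\kappa^2t^4/12+O(t^5)$. The event $\{D\le n^{-2}\}$ says that $\bar w$ lies in a tube of half-width $n^{-3/2}$ around $\mathcal H$. Hence, integrating over a neighbourhood of $t=0$,

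$$
\frac{\Pr(D\le n^{-2})}{F(n^{-2})}
=\sqrt{\frac n{2\pi}}\int e^{-n|\gamma(t)-\beta_0|^2/2}\,dt+o(n^{-1})
=1+\frac{\kappa^2}{8n}+o(n^{-1}).
$$

By (A.4) below, $b=-\kappa^2/4<0$. Some way of writing $\beta_1\beta_2=1$ therefore makes the 5% test accurate to all orders. No way of writing it makes the errors of both the 5% and the 1% test $o(1/n)$, even at a single point of the null.

## 4. Concluding remarks

Under A1–A3 and with $b$ of one sign, a fixed formulation of the null can make the $BF$ test accurate to all orders at two levels if $b>0$ and at one level if $b<0$. It cannot remove the $1/n$ error at any further level. The Wald test with the observed Hessian has the same limits. A comparison of the two tests by their size at 5% thus reflects the formulations chosen.

The constructed formulations depend on the model and on the levels, and the error bounds are pointwise in $\beta_0$. The lower bounds use only the law of the data at one point, so they also apply when $\beta$ does not determine that law. We have not classified the case $b=0$. There, Proposition 1 shows that if $R_k(0)\ne0$, at most $3k-1$ levels can have error $O(n^{-\infty})$.

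## Appendix A. Proof of Proposition 1

In the appendices the multiplier, $\hat S$, $\hat\Omega$ and their limits $S$, $\Omega$ are computed from $g_0$. We write $\phi$ for the standard normal density on $\mathbb R^q$ and $\langle P\rangle$ for the average of $P$ over the unit sphere.

*Step 1: reduction to a function of a sample mean.* Fix $\beta_0$ and $K\ge4$. Let $X_i$ collect the Taylor coefficients of $f(w_i,\cdot)$ at $\beta_0$ up to order $K$, and let $\mu=EX_i$. For $\xi$ near $\mu$, replace $f_n$ throughout by the polynomial with coefficients $\xi$. At $\xi=\mu$, the unconstrained and constrained first order conditions are solved by $\beta_0$ and $(\beta_0,0)$, with nonsingular Jacobians

$$
A\qquad\text{and}\qquad\begin{pmatrix}A&-G_0^\top\\G_0&0\end{pmatrix}.
$$

They therefore have smooth local solutions $\hat\beta(\xi)$, $\tilde\beta(\xi)$ and $\lambda(\xi)$. Call the resulting statistic, evaluated at $\xi=\bar X$, the *truncated* statistic.

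Outside an event of probability $O(n^{-\infty})$, we have $|\bar X-\mu|\le n^{-1/3}$, the derivatives of $f_n$ of order $K+1$ are bounded by a constant near $\beta_0$, and both estimators lie in a small fixed ball around $\beta_0$. On this ball, and for small multipliers, the Jacobians of the true first order conditions are close to the matrices above. These conditions thus define maps with uniformly Lipschitz inverses. By Taylor's theorem the truncated solutions satisfy them up to $O(n^{-K/3})$, and so lie within $O(n^{-K/3})$ of the true solutions. Allowing for the second derivatives in $\hat A$ and $\hat B$, the true and truncated statistics differ by

$$
O(n^{1-(K-1)/3}).\tag{A.1}
$$

The same bound holds between two formulations whose derivatives at $\beta_0$ agree up to order $K$.

*Step 2: a smooth root.* From now on all objects are truncated. Put $\delta=\hat\beta-\tilde\beta$, and let $\bar H$ be the average Hessian of the objective on the segment joining the estimators. The first order conditions give

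$$
\delta=N\lambda,\qquad N=(-\bar H)^{-1}G_0(\tilde\beta)^\top.\tag{A.2}
$$

On $\mathcal H$ the matrices $G$ and $G_0$ have the same kernel, so $G=MG_0$ there with $M$ invertible. Substituting in (1) gives

$$
BF(g)=n\lambda^\top\hat S\hat\Omega^{-1}U\delta,\qquad U=M(\tilde\beta)^{-1}\int_0^1G(\tilde\beta+t\delta)\,dt .
$$

Thus $BF(g)=n\lambda^\top C\lambda$, where $C(\xi)$ is the symmetric part of $\hat S\hat\Omega^{-1}UN$. If $\lambda=0$, then $\delta=0$ and $U=G_0(\tilde\beta)$. Hence *the restriction of $C$ to $\{\lambda=0\}$ does not depend on $g$*, and $C(\mu)=S\Omega^{-1}S$.

If $\hat B=-\hat A$, this restriction is $G_0(-\bar H)^{-1}G_0^\top$. Taylor's formula about $\hat\beta$ with integral remainder, together with (A.2), writes $D$ in the same form with the same restriction. The same is true of $BF_7$ in a parametrization $\psi$, for which $U=G_0(\tilde\beta)\psi'(\tilde\beta)^{-1}\int_0^1\psi'(\tilde\beta+t\delta)\,dt$.

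Each of these statistics is therefore $T=|Z|^2$, where $Z=\sqrt n\,r(\bar X)$ and $r=C^{1/2}\lambda$. Linearizing the constrained conditions shows that $\sqrt n\,\lambda$ has asymptotic variance $S^{-1}\Omega S^{-1}$. So $Z$ has asymptotic variance $I$, and $\lambda$ and $r$ have Jacobians of rank $q$ at $\mu$.

*Step 3: the expansion and part (ii).* We use the theorem of Bhattacharya and Ghosh (1978, Theorem 2) in its vector form; see also Hall (1992). Suppose that the $X_i$ are i.i.d. with all moments and satisfy Cramér's condition, that $r$ is smooth near $\mu$ with $r(\mu)=0$, and that $Z$ has asymptotic variance $I$. Then for every $m$, uniformly over convex Borel sets $\mathcal E$,

$$
\Pr(Z\in\mathcal E)=\int_{\mathcal E}\phi\Big(1+\sum_{j=1}^mn^{-j/2}\pi_j\Big)+O(n^{-(m+1)/2}),\tag{A.3}
$$

where the $\pi_j$ are the formal Edgeworth polynomials. In particular, $\pi_j$ has degree at most $3j$, has the parity of $j$, and satisfies $\int\pi_j\phi=0$. Its coefficients are polynomials in the moments of $X_i$ and the derivatives of $r$ at $\mu$. Also $\pi_1=\ell+s$, with $\ell$ linear and $s$ a cubic form, and the part of $\pi_2$ of degree six is $s^2/2$. We apply the theorem in the affine hull of the support of $X_i$, which leaves the formal expansion unchanged.

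We call $s$ the *skewness form*. It involves only the first two derivatives of $r$. Raising $K$ changes $r$ by $O(|\xi-\mu|^{K-1})$, so $s$ does not depend on $K$.

Odd terms of (A.3) integrate to zero over balls centred at the origin. The average of $\pi_{2j}$ over $\{|z|^2=x\}$ is a polynomial in $x$ of degree at most $3j$, with mean zero under $F$. The map

$$
R\mapsto-(\rho R)'/F'=\tfrac12(x-q)R-xR'
$$

is a bijection from the polynomials of degree at most $3j-1$ onto such polynomials. This gives an expansion of the form (2), to every order, for the truncated statistic. Comparing leading coefficients for $j=1$ gives $d=\langle s^2\rangle\ge0$.

The function $F$ and each $\rho R_j$ are Hölder continuous of order $1/2$. By (A.1), the expansion up to order $k$ therefore transfers to the true statistic when $K\ge6k+10$. For the same reason, $R_1,\dots,R_k$ depend on only finitely many derivatives of $g$ at $\beta_0$. The equations defining $r$ are jointly smooth in $(\xi,\beta_0)$, so by A2 the coefficients of $s$ and of the $R_j$ are smooth on $\mathcal H$.

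*Step 4: part (i).* Let $T$ and $T'$ be two truncated statistics whose matrices $C$ agree on $\{\lambda=0\}$. The matrices then differ by $O(|\lambda|)$, so for $\bar X$ near $\mu$,

$$
|T-T'|\le Ln^{-1/2}\min(T,T')^{3/2}
$$

with a constant $L$. Put $x_n=n^{-2k}$. Up to $O(n^{-\infty})$, the probability $\Pr(T'\le x_n)$ lies between the two values $\Pr\{T\le x_n(1\pm Ln^{-k-1/2})\}$.

Now use the expansion for $T$ with a remainder that is $o(n^{-k}F(x_n))$. Since $\rho(x)/F(x)=q/2+O(x)$, any sequence $y_n=x_n\{1+O(n^{-k-1/2})\}$ satisfies

$$
\frac{\Pr(T\le y_n)}{F(x_n)}=1-\frac q2\sum_{j=1}^kR_j(0)n^{-j}+o(n^{-k}).\tag{A.4}
$$

The same formula holds for $T'$ with its own polynomials. So the constant terms agree for $j\le k$, and $k$ is arbitrary.

*Step 5: two ways of changing the formulation.* Put $J=(S\Omega^{-1}S)^{1/2}S^{-1}$ on $\mathcal H$. Since $\mathcal H$ is a closed submanifold of $\mathcal B$, smooth functions on it extend smoothly to $\mathcal B$, and we fix such extensions without changing notation. Let $u(\beta)=J(\beta)g_0(\beta)$. By (A.2), $u(\hat\beta)$ is the product of $r$ and a smooth matrix that equals $I$ at $\mu$.

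**Lemma 1.** *Any cubic form with coefficients smooth on $\mathcal H$ is the skewness form of a formulation whose Jacobian on $\mathcal H$ is $G_0$.*

*Proof.* Let $t$ be the desired form minus the skewness form of $g_0$. Define the matrix $\Gamma[y]=\frac13\Omega\,\nabla_y^2\{t(Jy)\}$, which is linear in $y$. By Euler's identity, $y^\top\Omega^{-1}\Gamma[y]y=2t(Jy)$. Set $g_1=\exp(\Gamma[g_0])\,g_0$, using the matrix exponential. This is a formulation with Jacobian $G_0$ on $\mathcal H$.

Let $r_0,r_1$ be the roots for $g_0,g_1$, and let $y=g_0(\hat\beta)$. To first order in $\xi-\mu$ we have $y=S\lambda$ and $Jy=r_0$. Hence

$$
|r_1|^2-|r_0|^2=\lambda^\top\hat S\hat\Omega^{-1}\{g_1(\hat\beta)-y\}=2t(r_0)+O(|\xi-\mu|^4).
$$

Also $r_1-r_0=(C_1^{1/2}-C_0^{1/2})\lambda$, and the matrix in parentheses vanishes on $\{\lambda=0\}$. Thus $r_1=r_0+\Lambda(r_0)+O(|\xi-\mu|^3)$ for a homogeneous quadratic map $\Lambda$, and the last display gives $z^\top\Lambda(z)=t(z)$. For smooth compactly supported $\Psi$ on $\mathbb R^q$,

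$$
\sqrt n\,E\{\Psi(Z_1)-\Psi(Z_0)\}\to\int\nabla\Psi^\top\Lambda\,\phi=\int\Psi\,(t-\operatorname{div}\Lambda)\,\phi .
$$

So $\pi_1$ changes by $t-\operatorname{div}\Lambda$, whose cubic part is $t$. ∎

**Lemma 2.** *Let $T=n|r(\bar X)|^2$ have skewness form $s$, and let $T'=e^{\eta(\bar X)}T$, where $\eta=\sum_{|\alpha|=j}v_\alpha(\xi)r^\alpha$ with $v_\alpha$ smooth and $j\ge2$. Put $P(z)=\sum v_\alpha(\mu)z^\alpha$ and $k=\lceil j/2\rceil$. Passing from $T$ to $T'$, with root $e^{\eta/2}r$, leaves $s$ and $R_1,\dots,R_{k-1}$ unchanged. It adds to $R_k$*

$$
\langle P\rangle x^k\quad\text{if }j=2k,\qquad
\langle Ps\rangle x^{k+1}+\text{const}\cdot x^k\quad\text{if }j=2k-1.
$$

*Proof.* The roots differ by $O(|\xi-\mu|^3)$, so $s$ is unchanged. Let $\Psi$ be smooth with compact support in $(0,\infty)$. At a cost of $O(n^{-\infty})$ we restrict expectations to $\bar X$ near $\mu$. The function $v\mapsto\Psi(e^v)$ has a bounded second derivative, and $E\eta^2=O(n^{-j})$. Since $j\ge2$,

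$$
E\{\Psi(T')-\Psi(T)\}=E\{\eta\,T\Psi'(T)\}+o(n^{-(j+1)/2}).
$$

With $Y=\sqrt n(\bar X-\mu)$,

$$
\eta=n^{-j/2}P(Z)+n^{-(j+1)/2}\sum_\alpha\{\nabla v_\alpha(\mu)^\top Y\}Z^\alpha+O(n^{-j/2-1}|Y|^{j+2}).
$$

For the first term use (A.3) with $m=1$, which extends to smooth compactly supported integrands by integration by parts. For the second, $(Y,Z)$ converges with all its moments to a centred normal vector, for which $E(Y\mid Z)$ is linear in $Z$. In the limit the sum may therefore be replaced by $P^*(Z)$, with $P^*$ homogeneous of degree $j+1$. In polar coordinates, and up to $o(n^{-(j+1)/2})$, the expectation equals

$$
\int_0^\infty\Psi'(x)\rho(x)\Big[\frac{\langle P\rangle x^{j/2}}{n^{j/2}}
+\frac{\langle P\ell+P^*\rangle x^{(j+1)/2}+\langle Ps\rangle x^{(j+3)/2}}{n^{(j+1)/2}}\Big]dx .
$$

It also equals $\int\Psi'(x)\{\Pr(T'>x)-\Pr(T>x)\}\,dx$. Insert the expansions of $T$ and $T'$, note that odd forms have average zero, and compare powers of $n$. A function $\rho R$ that is orthogonal to every $\Psi'$ is constant, and hence zero because it vanishes at infinity. The stated changes follow. ∎

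Define $P_{2k}(z)=|z|^{2k}$ and $P_{2k-1}(z)=|z|^{2k-2}z_1$. Let $h=a(\beta)P_j(u(\beta))$, with $a$ smooth and $j\ge2$. For any formulation $g$, the map $e^hg$ is a formulation with the same Jacobian on $\mathcal H$, so

$$
BF(e^hg)=e^{h(\hat\beta)}BF(g).\tag{A.5}
$$

Lemma 2 applies to (A.5) with $P=a(\beta_0)P_j$.

*Step 6: part (iii).* By Lemma 1, choose $g_1$ with

$$
s(z)=\sqrt q\,\tau\,|z|^2z_1.\tag{A.6}
$$

Then $d=\langle s^2\rangle=\tau^2$. Multiplying $g_1$ by $\exp\{a_2P_2(u)\}$ adds $a_2x$ to $R_1$. A smooth choice of $a_2$ therefore gives the prescribed $c$. ∎

## Appendix B. Proof of Proposition 2

By (2), $e_n(g,x)=o(n^{-1})$ if and only if $R_1(x)=0$. Likewise, $e_n(g,x)=O(n^{-\infty})$ if and only if $R_k(x)=0$ for all $k$.

*Part (iii).* If $b\ne0$, then $R_1$ is a nonzero polynomial of degree at most two, so it cannot have three roots. If it has two positive roots $x_1,x_2$, then $b=dx_1x_2\ge0$.

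*Part (ii).* The function $\tau=\{b/(x_1x_2)\}^{1/2}$ is smooth and positive. Step 6 gives a formulation $\exp\{a_2P_2(u)\}g_1$ with skewness form (A.6) and

$$
R_1(x)=b(1-x/x_1)(1-x/x_2).
$$

Let $k\ge2$. Suppose that $a_2,\dots,a_{2k-2}$ have been chosen so that, for the formulation $\exp\{\sum_{j=2}^{2k-2}a_jP_j(u)\}g_1$, the polynomials $R_1,\dots,R_{k-1}$ vanish at $x_1$ and $x_2$ throughout $\mathcal H$. The system

$$
R_k(x_i)+\omega_1x_i^{k+1}+\omega_2x_i^k=0,\qquad i=1,2,
$$

has determinant $(x_1x_2)^k(x_1-x_2)\ne0$, so its solution $(\omega_1,\omega_2)$ is smooth on $\mathcal H$.

By (A.6), $\langle P_{2k-1}s\rangle=\tau/\sqrt q$. Take $a_{2k-1}=\sqrt q\,\omega_1/\tau$. By Lemma 2, the factor $\exp\{a_{2k-1}P_{2k-1}(u)\}$ adds $\omega_1x^{k+1}+\omega_3x^k$ to $R_k$. Here $\omega_3$ is smooth, because both the old and the new $R_k$ have smooth coefficients. Now take $a_{2k}=\omega_2-\omega_3$. After this second factor, $R_k$ vanishes at $x_1$ and $x_2$, while $s$ and the earlier polynomials are unchanged. This defines all the $a_j$.

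We combine them into one formulation by Borel's construction. Let $\chi$ be a smooth compactly supported function on $\mathbb R^q$ that equals one near zero. Let $\mathcal K_j$ be increasing compact sets whose interiors cover $\mathcal B$. All derivatives of $z\mapsto\chi(z/\varepsilon)P_j(z)$ of order less than $j$ are uniformly $O(\varepsilon)$. We can therefore choose $\varepsilon_j>0$ so that the $j$th term of

$$
h=\sum_{j\ge2}\chi(u/\varepsilon_j)\,a_jP_j(u)
$$

has $C^{j-1}$ norm at most $2^{-j}$ on $\mathcal K_j$. The series and all its derivatives converge locally uniformly, so $g=e^hg_1$ is a formulation.

At each point of $\mathcal H$, the derivatives of $g$ up to order $m$ agree with those of $\exp\{\sum_{j=2}^ma_jP_j(u)\}g_1$. By Step 3, each $R_k$ depends on only finitely many derivatives of the formulation. Hence every $R_k$ for $g$ vanishes at $x_1$ and $x_2$.

*Part (i).* Start from $g_0$ and take all odd $a_j$ to be zero. At stage $k\ge1$ put $a_{2k}=-R_k(x_1)/x_1^k$, where $R_k$ belongs to the current formulation. By Lemma 2 the new $R_k$ vanishes at $x_1$ and the earlier polynomials are unchanged. Sum the series as above. ∎

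## Appendix C. Proof of Proposition 3

Since (2) is uniform in $x$, the limit in (3) is $\sup_{\mathcal X}\rho|R_1|$. Equation (3) then follows from Proposition 1.

Lagrange interpolation gives $b=\sum_iL_iR_1(x_i)$, with $L_i=\prod_{j\ne i}x_j/(x_j-x_i)$. This proves the bound (4). If $b>0$, let $m$ denote the value of (4) and interpolate the values $m\operatorname{sign}(L_i)/\rho(x_i)$. The resulting quadratic has constant term $b$. Its signs at the ordered points are $+,-,+$, so $d>0$ and the bound is attained.

Now let $q=1$, so that $\rho(x)/\max\rho=\sqrt x\,e^{(1-x)/2}$.

For $b>0$, take $R_1/b=(1-x/0.975)(1-x/4.39)$. The function $\rho R_1/(b\max\rho)$ has three stationary points, near $0.24$, $2.29$ and $7.83$, with values $0.511$, $-0.512$ and $0.507$. A competitor with smaller absolute value at all three points would differ from $R_1$ by a polynomial $x(c'+d'x)$ with two sign changes on $(0,\infty)$. This is impossible, so the optimal constant lies between $0.506$ and $0.513$.

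For $b<0$, the admissible polynomials $R_1/b$ are concave. The choice $1-x/1.64$ has two stationary points, near $0.385$ and $4.25$, with values $0.646$ and $-0.646$. The difference between a competitor and this line is concave and vanishes at zero. If it is negative at the first point, it is negative at the second. So the optimal constant is $0.646$ to three decimals. ∎

## Appendix D. Proof of Proposition 4

Step 1 is unchanged. By (A.2), $g(\hat\beta)=\bar GN\lambda$, where $\bar G$ is the average of $G$ on the segment joining the estimators. Hence $W(g)=n\lambda^\top C\lambda$, with $C=N^\top\bar G^\top(G\hat VG^\top)^{-1}\bar GN$. On $\{\lambda=0\}$ the matrix $M$ cancels and $\bar H=\hat A$. There $C=\hat S\hat\Omega^{-1}\hat S$, exactly as for $BF$, so Steps 3 and 4 apply. It remains to check the two modifications of Step 5.

In Lemma 1 we have $\Gamma[y]y'=\Gamma[y']y$. The Jacobian of $g_1$ at $\hat\beta$ is therefore $(I+2\Gamma[y])G_0+O(|\xi-\mu|^2)$, and

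$$
\{W(g_1)-W(g_0)\}/n=-2y^\top\Omega^{-1}\Gamma[y]y+O(|\xi-\mu|^4).
$$

Lemma 1 thus holds for $W$ when $\Gamma$ is replaced by $-\Gamma/2$.

Next let $G=G_0$ on $\mathcal H$, and let $h=aP_j(u)$ with $j\ge2$. The Jacobian of $e^hg$ is $e^h(G+g\nabla h^\top)$. At $\hat\beta$ put $\Sigma=G\hat VG^\top$ and $v=G\hat V\nabla h$. The Sherman–Morrison formula gives $W(e^hg)=e^\eta W(g)$, where

$$
e^{-\eta}=(1+g^\top\Sigma^{-1}v)^2+(g^\top\Sigma^{-1}g)\,(\nabla h^\top\hat V\nabla h-v^\top\Sigma^{-1}v).
$$

The entries of $g$ and $\nabla h$ at $\hat\beta$ are combinations, with smooth coefficients, of monomials in $r$ of degrees $1$ and $j-1$ respectively. So $\eta$ has the form required in Lemma 2. To leading order $v=a\,\Omega J^\top\nabla P_j(r)$, and Euler's identity gives $P=-2j\,a(\beta_0)P_j$. This differs from the $BF$ case only by the nonzero factor $-2j$. Step 6 and Appendices B and C therefore apply after rescaling the $a_j$. ∎
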